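# On the Optimal Convergence Rates of FDC Derivative Estimators Based on a Single Shuffled Trace

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a stochastic system whose logic is known and whose inputs form independent i.i.d. streams with unknown distributions. The derivative of its steady-state or finite-horizon expected cost is to be estimated from one recorded trace of $n$ inputs per stream. We assume geometric ergodicity and moment bounds, but no continuity of the sample paths, so infinitesimal perturbation analysis (IPA) may fail. We study finite differences with common random numbers (FDC), averaged over random permutations of the trace. In a nonparametric model where the expected cost has a bounded second derivative, we show that they attain the canonical rate $O(n^{-1/2})$ whenever any estimator attains it locally uniformly, and we give a necessary and sufficient condition for this. With a bounded third derivative, central FDC is then asymptotically efficient at almost every parameter value. For uniformly ergodic systems with bounded costs, we also determine the local minimax error up to a constant factor, whatever its order, when the model may differ from a smooth true response by a tolerance of at least $1/n$. A finite-difference formula attains this error. On a finite grid, with a somewhat larger tolerance, the formula can be selected from the data. All rates refer to the length of the trace, and each parameter value used costs $n^2$ simulation steps.

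**Keywords:** Trace-driven simulation; derivative estimation; common random numbers; finite differences; minimax rates

**Résumé**

Nous estimons la dérivée du coût espéré d'un système géométriquement ergodique, de logique connue, à partir d'une trace de $n$ entrées i.i.d. de lois inconnues. Sous des conditions de moments et de régularité du coût espéré, les différences finies moyennées sur des permutations de la trace atteignent l'ordre $O(n^{-1/2})$ dès qu'un estimateur quelconque l'atteint localement uniformément dans un modèle non paramétrique. Dans le cas borné et uniformément ergodique, avec une tolérance d'au moins $1/n$ sur le modèle, une formule de différences finies atteint l'erreur minimax locale à une constante près.

## 1. Introduction

Perturbation analysis was conceived as a way of reading sensitivities from a single run of a system. For scale and location parameters, infinitesimal perturbation analysis (IPA) does this without knowing the input distributions. However, it is usually biased when the sample cost is discontinuous, as happens with losses, priorities and thresholds. The standard remedies, such as smoothed perturbation analysis (SPA; Gong and Ho 1987) and generalized likelihood ratios (Peng et al. 2018), use the input densities, which are unknown for a real system. Che, Dong and Namkoong (2024) discuss this obstacle for queueing networks and avoid it by smoothing the dynamics, at the price of a bias.

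L'Ecuyer and Perron (1990) proved that finite differences with common random numbers (FDC) match the rate $O(n^{-1/2})$ of IPA under the usual sufficient conditions for IPA. They added that FDC requires synchronization and, unlike IPA, cannot be applied to a real-life system. For discontinuous costs, the typical rate of central FDC is only $O(n^{-2/5})$ (Glynn 1989). A broader question remains. How accurately can a derivative be estimated from one run of a real system, by *any* method, and which method achieves that accuracy?

We answer this question for geometrically ergodic systems with known logic and independent i.i.d. input streams. The method is FDC. One records the inputs, replays the model on random permutations of the record, and takes differences of the averages. Our basic result is that such an average equals a sum of i.i.d. terms up to an error in $O(1/n)$, for merely measurable dynamics. When the expected cost is smooth and the model is nonparametric, it follows that FDC has the canonical rate whenever any estimator has it locally uniformly. For bounded costs and uniform ergodicity, we also prove that no estimator improves on the best FDC formula by more than a constant factor, in the local minimax sense, whatever the rate is. This last result allows a model error of at least $1/n$, and we show that it is false for tolerances of smaller order. Throughout, we count observations and not computer time.

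Section 2 defines the estimators and discusses related work. Section 3 proves the linear expansion and characterizes the canonical rate. Section 4 gives a central limit theorem with the optimal variance. Section 5 treats arbitrary rates, and Section 6 contains examples.

## 2. FDC derivative estimation from a trace

Let $\Theta$ be a compact interval of positive length. For $\theta\in\Theta$, the system evolves according to

$$X_j=\varphi_\theta(X_{j-1},\omega_j),\qquad X_0=x_0. \tag{1}$$

The inputs $\omega_j=(\omega_j^1,\dots,\omega_j^q)$ are i.i.d., with an unknown product law $F=F^1\times\cdots\times F^q$ that does not depend on $\theta$. For example, the service times may be $\theta\omega^1_j$ and the interarrival times $\omega^2_j$. States and inputs lie in arbitrary measurable spaces. The map $\varphi_\theta$ and the cost $g_\theta$ are known and measurable. We want the derivative $\alpha'$, with respect to $\theta$, of

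$$\alpha(\theta)=\alpha(\theta,F)=\lim_{j\to\infty}E[g_\theta(X_j)].$$

An *estimator* is any function of the trace $\omega_1,\dots,\omega_n$, possibly randomized.

A finite-horizon cost $h(\theta,\omega_1,\dots,\omega_m)$ is a special case: let $X_j$ list the last $m$ inputs and take $g_\theta=h(\theta,\cdot)$.

Let $H_n(\theta)=n^{-1}\sum_{j=1}^n g_\theta(X_j)$. A *shuffle* permutes each of the $q$ streams of the trace separately. Let $\bar H_n(\theta)$ be the average of $H_n(\theta)$ over $N$ independent uniform shuffles, the same shuffles being used for all $\theta$. We take $N=n$ unless stated otherwise. The forward and central *shuffled FDC* estimators are

$$Y_n^{\rm F}=\frac{\bar H_n(\theta+c_n)-\bar H_n(\theta)}{c_n},\qquad Y_n^{\rm C}=\frac{\bar H_n(\theta+c_n)-\bar H_n(\theta-c_n)}{2c_n}. \tag{2}$$

If $\theta+c_n\notin\Theta$, then $Y_n^{\rm F}$ denotes the backward difference. For a finite horizon with $m=q=1$, shuffling has no effect and these are the estimators of L'Ecuyer and Perron.

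For a fixed horizon, averaging over permutations is the idea behind U-statistics, and the expansion in Theorem 1 below is then essentially that of Hoeffding (1948). Frees (1994) and Giné and Mason (2007) used U-statistics to estimate the density of a function of finitely many observations at rate $O(n^{-1/2})$. Schick and Wefelmeyer (2004) used them to estimate smooth stationary expectations of linear processes efficiently. These are the closest results that we know. The difficulty in (1) is that $H_n$ depends on the whole trace, and that changing one input may alter the entire subsequent path. On the simulation side, Zazanis and Suri (1993) analyzed finite differences with independent noise, and Lam, Li and Zhang (2021) proved their worst-case optimality in that setting. Our optimality statements hold separately for each system and each input law.

## 3. Conditions for the canonical rate

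Let $P_\theta$ be the transition operator of (1), and write $\|u\|_V=\sup_x|u(x)|/V(x)$. The norm $\|\cdot\|_2$ is the root mean square under $F$.

ASSUMPTION 1. There are measurable functions $V\ge1$ and $W\ge0$, and constants $K\ge1$ and $0<\lambda<1$, such that for all $\theta\in\Theta$:

(i) $|g_\theta|\le KV$, $\;V(\varphi_\theta(x,y))\le W(y)V(x)$, $\;\|W(\omega_1)\|_2\le K$, and $\|V(X_j)\|_2\le K$ for all $j\ge0$;

(ii) $P_\theta$ has an invariant probability $\pi_\theta$ with $\pi_\theta V\le K$, and $\|P_\theta^ku-\pi_\theta u\|_V\le K\lambda^k\|u\|_V$ for all $k\ge0$ and all measurable $u$ with $\|u\|_V<\infty$. ∎

This assumption is in force throughout. It does not require that two paths driven by the same inputs come together. The *bounded case* is $V\equiv W\equiv1$, that is, a bounded cost and a uniformly ergodic chain. A finite-horizon model satisfies Assumption 1 if $|h(\theta,y_1,\dots,y_m)|\le K\prod_iW(y_i)$ for some square-integrable $W\ge1$; take $V=\prod_iW(y_i)$ and enlarge $K$. The letter $C$ denotes constants that depend only on $K$, $\lambda$ and $q$. We often omit the subscript $\theta$.

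Let $Q^l_yu(x)=E[u(\varphi(x,\omega_1))\mid\omega_1^l=y]$, and define

$$\psi^l_\theta(y)=\sum_{k=0}^\infty\pi(Q^l_y-P)P^kg. \tag{3}$$

This is the expected total effect on all future costs, in steady state, of forcing *one* input of stream $l$ to equal $y$.

Let $\mathcal H$ be the Hilbert space of functions $v(y)=\sum_lv^l(y^l)$, where each $v^l\in L^2(F^l)$ has mean zero, with $\|v\|^2=\sum_l\|v^l\|_2^2$. The functions (3) are the components of an element $\psi_\theta\in\mathcal H$, called the *influence function*. Assumption 1 gives $\|\psi_\theta\|\le C$, and $|\psi^l_\theta|\le C$ in the bounded case.

We use the Hoeffding decomposition. A square-integrable function $G$ of the trace can be written uniquely as $\sum_SG_S$, over $S\subseteq\{1,\dots,n\}\times\{1,\dots,q\}$, where $G_S$ depends only on the inputs indexed by $S$ and has mean zero in each of them. Components indexed by different sets are orthogonal.

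LEMMA 1. *There is a constant $A\ge1$, depending only on $K,\lambda,q$, such that for $G=g_\theta(X_j)$ and all $j,k\ge1$,*

$$\sum_{|S|=k}\|G_S\|_2\le A^k. \tag{4}$$

*Moreover, if we write $G_{\{(t,l)\}}=\chi^l_{t,j}(\omega^l_t)$, then*

$$\Big\|\sum_{t=1}^j\chi^l_{t,j}-\psi_\theta^l\Big\|_2\le Cj\lambda^j. \tag{5}$$

PROOF. For $T\subseteq\{1,\dots,q\}$, define

$$\Delta^T_yu(x)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\,E[u(\varphi(x,\omega_1))\mid\omega_1^l=y^l,\ l\in T'].$$

Then $\Delta_y^\emptyset=P$ and $\sum_T\Delta^T_yu(x)=u(\varphi(x,y))$. By (i), $\|\Delta_y^Tu\|_V\le W_T(y)\|u\|_V$, where $W_T$ is a sum of at most $2^q$ conditional expectations of $W$, so that $\|W_T\|_2\le2^qK$. Iterating (1) gives

$$G=\sum_{T_1,\dots,T_j}\big(\Delta^{T_1}_{\omega_1}\cdots\Delta^{T_j}_{\omega_j}g\big)(x_0).$$

Each term depends only on the inputs in $S=\{(t,l):l\in T_t\}$ and has mean zero in each of them. It is therefore $G_S$.

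For $T\ne\emptyset$, the operator $\Delta_y^T$ annihilates constants. Hence (ii) gives

$$\|\Delta^T_yP^ku\|_V\le W_T(y)K\lambda^k\|u\|_V.$$

Suppose that $T_t\neq\emptyset$ exactly at the times $t_1<\dots<t_s$. Define the gaps $k_i=t_{i+1}-t_i-1$ for $i<s$, and $k_s=j-t_s$. Then

$$G_S=\big(P^{t_1-1}\Delta^{T_{t_1}}_{\omega_{t_1}}P^{k_1}\cdots\Delta^{T_{t_s}}_{\omega_{t_s}}P^{k_s}g\big)(x_0),\qquad \|G_S\|_2\le K^2\prod_{i=1}^s\big(2^qK^2\lambda^{k_i}\big). \tag{6}$$

The gaps and the $s$ nonempty sets determine $S$. Summing over them gives at most $K^2D^s$, where $D=4^qK^2/(1-\lambda)$. Since $s\le|S|$, (4) holds with $A=2K^2D$.

Finally, $\chi^l_{t,j}(y)=(P^{t-1}(Q^l_y-P)P^{j-t}g)(x_0)$. Replacing $P^{t-1}$ by $\pi$ changes this by at most $C\lambda^t\lambda^{j-t}$ in norm. The terms of (3) with $k\ge j$ have total norm at most $C\lambda^j$. This proves (5). ∎

THEOREM 1. *Under Assumption 1, for all $\theta\in\Theta$ and all $n,N\ge1$,*

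$$\Big\|\bar H_n(\theta)-\alpha(\theta)-\frac1n\sum_{i=1}^n\psi_\theta(\omega_i)\Big\|_2\le\frac Cn+\frac C{\sqrt{nN}}. \tag{7}$$

PROOF. Let $R=n/(16A^2)$. We may assume $R\ge2$, since the left side of (7) is bounded. Let $\Pi$ denote the average over all $(n!)^q$ shuffles.

The *type* of a set $S$ is $r=(r_1,\dots,r_q)$, where $r_l$ counts its elements in stream $l$. There are $n_r=\prod_l\binom n{r_l}$ sets of type $r$. Group the shuffles according to the set to which they send $S$. This writes $\Pi G_S$ as the average of $n_r$ orthogonal functions, each of norm at most $\|G_S\|_2$. Therefore

$$\|\Pi G_S\|_2\le n_r^{-1/2}\|G_S\|_2. \tag{8}$$

Components of different types remain orthogonal after applying $\Pi$. We apply these facts to $G=g_\theta(X_j)$, distinguishing three ranges of $k=|S|$.

*Orders $k\le1$.* We have $|G_\emptyset-\alpha|\le C\lambda^j$ and $\Pi G_{\{(t,l)\}}=n^{-1}\sum_i\chi^l_{t,j}(\omega_i^l)$. The bounds in (5) are summable in $j$. So these orders contribute $\alpha+n^{-1}\sum_i\psi_\theta(\omega_i)$ to $\Pi H_n$, up to an error of norm at most $C/n$.

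*Orders $2\le k\le R$.* Since $\binom n{r_l}\ge(n/k)^{r_l}$, we have $n_r\ge(n/k)^k$. By (4) and (8), the contribution of these orders to $\Pi G$ has norm at most

$$\sum_{2\le k\le R}\Big(\frac{A^2k}n\Big)^{k/2}\le\frac{A^2}n\sum_{k\ge2}k\,4^{-(k-2)}\le\frac Cn.$$

*Orders $k>R$.* Here we use only that $G$ depends on the first $j$ inputs of each stream. The number of sets of type $r$ with $G_S\ne0$ is thus at most $\prod_l\binom j{r_l}\le(j/n)^kn_r$. By (8) and the Cauchy–Schwarz inequality,

$$\Big\|\Pi\sum_{S\text{ of type }r}G_S\Big\|_2^2\le(j/n)^k\sum_{S\text{ of type }r}\|G_S\|_2^2.$$

Summing over the types, these orders contribute at most $(j/n)^{R/2}\|G\|_2\le K^2(j/n)^{R/2}$ in norm. Their contribution to $\Pi H_n$ is at most

$$\frac{K^2}n\sum_{j=1}^n(j/n)^{R/2}\le\frac{K^2}n\Big(1+\frac{2n}R\Big)\le\frac Cn.$$

It remains to compare $\bar H_n$ with $\Pi H_n$. Given the trace, $\bar H_n$ is an average of $N$ i.i.d. terms with mean $\Pi H_n$. Unconditionally, each term is distributed as $H_n$. Hence $\|\bar H_n-\Pi H_n\|_2^2\le{\rm Var}(H_n)/N$. Assumption 1 gives $|E[(g(X_i)-\alpha)(g(X_j)-\alpha)]|\le C\lambda^{|j-i|}$, so ${\rm Var}(H_n)\le C/n$. ∎

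To compare FDC with other estimators, we perturb the input law. For $v\in\mathcal H$ with all $v^l\ge-1$, let $F_v$ be the product of the laws $(1+v^l)\,dF^l$, and let $E_v$ be the corresponding expectation. The next lemma is a form of the classical perturbation series for Markov chains (Schweitzer 1968).

LEMMA 2. *If $A\|v\|\le1/2$, then $\alpha(\theta,F_v)$ exists and*

$$|\alpha(\theta,F_v)-\alpha(\theta,F)-\langle\psi_\theta,v\rangle|\le2A^2\|v\|^2. \tag{9}$$

PROOF. The likelihood ratio of the first $j$ inputs has Hoeffding components $v_S=\prod_{(t,l)\in S}v^l(\omega^l_t)$. Thus $E_v[G]=\sum_SE[G_Sv_S]$ for $G=g_\theta(X_j)$, and $|E[G_Sv_S]|\le\|G_S\|_2\|v\|^{|S|}$.

Index the terms by their gaps and nonempty sets, as in (6). Each term converges as $j\to\infty$, because $P^{t_1-1}$ tends to $\pi$. The bounds obtained from (6) are summable and independent of $j$, so the sum converges too. By (5), the terms of order one tend to $\langle\psi_\theta,v\rangle$. By (4), the higher orders total at most $\sum_{k\ge2}(A\|v\|)^k\le2A^2\|v\|^2$. ∎

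By (9), $\psi_\theta$ is determined by the functional $\alpha(\theta,\cdot)$. So the linear term in (7) does not depend on how the program assigns inputs to events, and no synchronization is needed.

If $\|v\|\le n^{-1/2}$, the likelihood ratio $L_n$ of the whole trace satisfies $E[L_n^2]=\prod_l(1+\|v^l\|_2^2)^n\le e$. Consequently $E[\min(1,L_n)]\ge1-\frac12\sqrt{e-1}>1/3$. For any estimator $T$ and any numbers $s_0,s_1$, this gives the standard inequalities

$$E_v|T-s_0|\le2\|T-s_0\|_2,\qquad E|T-s_0|+E_v|T-s_1|\ge|s_0-s_1|/3. \tag{10}$$

A *model* $\mathcal M$ is a set of product laws containing $F$. It is *nonparametric at $F$* if there is a dense linear subspace $\mathcal V\subseteq\mathcal H$, of functions with bounded components, such that for each $v\in\mathcal V$ we have $F_{tv}\in\mathcal M$ for all small $|t|$. Estimators $T_n(\theta)$ *have the canonical rate at $F$* if

$$\sup_{\theta\in\Theta}\ \sup_{F_v\in\mathcal M,\ \|v\|\le n^{-1/2}}E_v|T_n(\theta)-\alpha'(\theta,F_v)|\in O(n^{-1/2}).$$

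This is a weak requirement, since the neighborhood shrinks and $T_n$ may be tailored to $F$.

THEOREM 2. *Let Assumption 1 hold and let $\mathcal M$ be nonparametric at $F$. Suppose that $\alpha'(\cdot,\tilde F)$ exists and is $M$-Lipschitz for every $\tilde F\in\mathcal M$. The following are equivalent:*

*a) some estimators have the canonical rate at $F$;*

*b) the map $\theta\mapsto\psi_\theta$ is Lipschitz from $\Theta$ to $\mathcal H$;*

*c) $Y_n^{\rm F}$, with $c_n=n^{-1/2}$, has the canonical rate at $F$.*

*Further, without reference to any model, if $\psi_\theta$ is $L$-Lipschitz and $\alpha'(\cdot,F)$ is $M$-Lipschitz, then the estimator in (c) satisfies*

$$\|Y_n^{\rm F}-\alpha'(\theta)\|_2\le(M/2+L+C)\,n^{-1/2}. \tag{11}$$

PROOF. By Theorem 1, the left side of (11) is at most $Mc_n/2+Ln^{-1/2}+C/(nc_n)$. This proves (11).

Assume (b), and let $F_v\in\mathcal M$ with $\|v\|\le n^{-1/2}$ and $n\ge4A^2$. Approximating both derivatives by difference quotients of step $c_n$ and using (9), we get

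$$|\alpha'(\theta,F_v)-\alpha'(\theta,F)|\le Mc_n+L\|v\|+4A^2\|v\|^2/c_n\in O(n^{-1/2}).$$

Together with (11) and the first inequality in (10), this gives (c). Clearly (c) implies (a).

Assume (a). Fix $v\in\mathcal V$ with $\|v\|\le1$, and put $d_n(\theta)=\sqrt n\,[\alpha(\theta,F_{v/\sqrt n})-\alpha(\theta,F)]$. By the second inequality in (10), $\sup_\theta|d_n'(\theta)|\le L$ for all large $n$, with $L$ independent of $v$. So $d_n$ is $L$-Lipschitz. By (9), $d_n(\theta)\to\langle\psi_\theta,v\rangle$. Hence $|\langle\psi_\theta-\psi_{\theta'},v\rangle|\le L|\theta-\theta'|$, and (b) follows because $\mathcal V$ is dense. ∎

The necessity of (b) is in the spirit of van der Vaart (1991). In simulation terms, (b) asks that the cost be smoothed, in mean square, by conditioning on a single input at a time. IPA asks for smoothness when all inputs are held fixed.

## 4. Convergence in distribution

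A Lipschitz map from an interval to a Hilbert space is differentiable almost everywhere. So, under condition (b), the differentiability hypothesis on $\psi_\theta$ in the next theorem holds at almost every $\theta_0$.

THEOREM 3. *Let Assumption 1 hold. Suppose that $\psi_\theta$ has a derivative $\dot\psi$ in $\mathcal H$ at an interior point $\theta_0$, and put $\sigma^2=\|\dot\psi\|^2$.*

*a) If $\alpha''(\cdot,F)$ is Lipschitz, $n^{1/2}c_n\to\infty$, $n^{1/4}c_n\to0$, and the number of shuffles satisfies $Nc_n^2\to\infty$, then*

$$n^{1/2}(Y_n^{\rm C}-\alpha'(\theta_0))\Rightarrow\sigma N(0,1)\qquad\text{and}\qquad nE[(Y_n^{\rm C}-\alpha'(\theta_0))^2]\to\sigma^2.$$

*b) If $\mathcal M$ is nonparametric at $F$ and $\alpha''(\cdot,\tilde F)$ is $M$-Lipschitz for all $\tilde F\in\mathcal M$, then all estimators $T_n$ satisfy*

$$\sup_{I\subset\mathcal V,\ I\text{ finite}}\ \liminf_{n\to\infty}\ \max_{v\in I}\ nE_{v/\sqrt n}\big[(T_n-\alpha'(\theta_0,F_{v/\sqrt n}))^2\big]\ge\sigma^2. \tag{12}$$

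PROOF. Let $D_c\psi=(\psi_{\theta_0+c}-\psi_{\theta_0-c})/(2c)$. By Theorem 1 and Taylor's formula,

$$\sqrt n\,\Big\|Y_n^{\rm C}-\alpha'(\theta_0)-\frac1n\sum_{i=1}^n\dot\psi(\omega_i)\Big\|_2\le\|D_{c_n}\psi-\dot\psi\|+\frac C{\sqrt n\,c_n}+\frac C{\sqrt N\,c_n}+O(\sqrt n\,c_n^2).$$

The right side tends to zero, so (a) follows from the ordinary central limit theorem.

For $v\in\mathcal V$, Taylor's formula and (9) give

$$\alpha'(\theta_0,F_{tv})-\alpha'(\theta_0,F)=t\langle D_c\psi,v\rangle+O(t^2/c+c^2).$$

With $c=|t|^{2/3}$, this equals $t\langle\dot\psi,v\rangle+o(t)$. The path $t\mapsto F_{tv}$ is differentiable in quadratic mean, with score $v$. The local asymptotic minimax theorem (van der Vaart 1998, Theorem 25.21) states that (12) holds whenever the estimand has derivative $\langle\dot\psi,v\rangle$ along such paths, and the scores form a linear space whose closure contains $\dot\psi$. This proves (b). ∎

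## 5. Convergence rates in the general case

When condition (b) fails, the best rate depends on the system. We now determine it, in the bounded case, with no assumption on how $\psi_\theta$ varies with $\theta$.

Fix $\theta_0\in\Theta$, an integer $\gamma\ge2$, and a set $\Lambda\subseteq\Theta$ with at least $\gamma$ points, possibly $\Lambda=\Theta$. For $M>0$, let $\mathcal A(M)$ be the class of functions on $\Theta$ whose derivative of order $\gamma-1$ is $M$-Lipschitz. We suppose that the real system has a smooth response $a$, which the model reproduces within a tolerance $\eta$. Precisely, the pair $(F,a)$ is *$(M,\eta)$-admissible* if

$$a\in\mathcal A(M)\qquad\text{and}\qquad|a(\theta)-\alpha(\theta,F)|\le\eta\ \text{ for all }\theta\in\Lambda.$$

The target is $a'(\theta_0)$. If $\alpha\in\mathcal A(M)$, one may take $a=\alpha$. Let $\mathcal N_n$ be the set of $(M,\eta)$-admissible pairs $(F_v,\tilde a)$ with $\|v\|\le n^{-1/2}$. The *local risk* of an estimator $T$ is

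$$R_n(T)=\sup_{(F_v,\tilde a)\in\mathcal N_n}E_v|T-\tilde a'(\theta_0)|.$$

A *formula* is a finitely supported family of weights $w=(w_\theta)_{\theta\in\Lambda}$. Write $w(u)=\sum_\theta w_\theta u(\theta)$ and $\|w\|_1=\sum_\theta|w_\theta|$. The corresponding shuffled FDC estimator is $w(\bar H_n)$. Define

$$b(w)=\sup_{u\in\mathcal A(1)}|w(u)-u'(\theta_0)|,$$

$$J(w)=Mb(w)+\eta\|w\|_1+n^{-1/2}\|w(\psi)\|,\qquad\rho_n=\inf_wJ(w). \tag{13}$$

The three terms of $J$ measure truncation error, model error and sampling error. The quantity $b(w)$ is finite exactly when $w$ differentiates polynomials of degree less than $\gamma$ without error, so $\rho_n<\infty$.

THEOREM 4. *In the bounded case of Assumption 1, let $n\ge4A^2$ and $\eta\ge1/n$.*

*a) If $(F,a)$ is $(M,\eta)$-admissible, then every formula $w$ satisfies $\|w(\bar H_n)-a'(\theta_0)\|_2\le CJ(w)$ and $R_n(w(\bar H_n))\le CJ(w)$.*

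*b) If $(F,a)$ is $(M/2,\eta/2)$-admissible, then every estimator $T$ satisfies $R_n(T)\ge\rho_n/C$.*

The proof combines Section 3 with the duality argument used for linear problems by Donoho and Liu (1991) and Donoho (1994).

PROOF. Write

$$w(\bar H_n)-a'(\theta_0)=[w(a)-a'(\theta_0)]+w(\alpha-a)+w(\bar H_n-\alpha).$$

By Theorem 1, its norm is at most $J(w)+C\|w\|_1/n\le CJ(w)$. If $(F_v,\tilde a)\in\mathcal N_n$, then $u=\tilde a-a$ lies in $\mathcal A(2M)$, and (9) gives $|u(\theta)-\langle\psi_\theta,v\rangle|\le C\eta$ on $\Lambda$. Applying an arbitrary formula to $u$ and taking the infimum, we get

$$|\tilde a'(\theta_0)-a'(\theta_0)|\le C\rho_n. \tag{14}$$

With the first inequality in (10), this proves (a).

For (b), we first find $u\in\mathcal A(M)$ and $v\in\mathcal H$ such that

$$\|v\|\le n^{-1/2},\qquad u'(\theta_0)\ge\rho_n/2,\qquad|u(\theta)-\langle\psi_\theta,v\rangle|\le\eta\ \text{ on }\Lambda. \tag{15}$$

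Let $\Lambda'\subseteq\Lambda$ be finite and contain $\gamma$ points that are fixed once and for all. Let $\mathcal K\subset\mathbb R\times\mathbb R^{\Lambda'}$ consist of the points

$$\big(u'(\theta_0),\ (u(\theta)-\langle\psi_\theta,v\rangle-\epsilon_\theta)_{\theta\in\Lambda'}\big),\qquad u\in\mathcal A(M),\quad\|v\|\le n^{-1/2},\quad|\epsilon_\theta|\le\eta.$$

This set is convex. Taking $u$ linear and $v=0$ shows that it contains a neighborhood of the origin. For every $w$ supported in $\Lambda'$, maximizing separately over $u$, $v$ and $\epsilon$ gives

$$\sup_{(s,z)\in\mathcal K}\,[s-w(z)]=J(w).$$

Thus $s^*=\sup\{s:(s,0)\in\mathcal K\}$ is positive and finite. Take a supporting hyperplane of $\mathcal K$ at the boundary point $(s^*,0)$. Since the origin is interior, it can be normalized to read $s-w(z)\le s^*$ on $\mathcal K$. Hence $s^*\ge J(w)\ge\rho_n$, and (15) has a solution when $\Lambda$ is replaced by $\Lambda'$.

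These solutions $u$ are uniformly bounded at the $\gamma$ fixed points. By the Arzelà–Ascoli theorem, the set of solutions $(u,v)$ is therefore compact in $C^1(\Theta)\times\mathcal H$, with the weak topology on $\mathcal H$. The solution sets decrease as $\Lambda'$ grows, so they have a common point. This point satisfies (15).

Next we turn $v$ into a legitimate perturbation. Let $\tilde v^l$ be $v^lI(|v^l|\le1)$ minus its mean. Then $|\tilde v^l|\le2$ and $\|\tilde v\|\le n^{-1/2}$. Since $\psi^l_\theta$ is bounded and has mean zero,

$$|\langle\psi_\theta,v-\tilde v\rangle|\le C\sum_lE\big[|v^l|\,I(|v^l|>1)\big]\le C/n.$$

Let $0<\kappa\le1/(4A)$ and $\tilde a=a+\kappa u$. Then $\tilde a\in\mathcal A(M)$, and (9) and (15) give

$$|\tilde a(\theta)-\alpha(\theta,F_{\kappa\tilde v})|\le\eta/2+\kappa\eta+C\kappa/n\quad\text{on }\Lambda.$$

Because $\eta\ge1/n$, the right side is at most $\eta$ for some $\kappa$ depending only on $K,\lambda,q$. Both $(F,a)$ and $(F_{\kappa\tilde v},\tilde a)$ then belong to $\mathcal N_n$, and their targets differ by at least $\kappa\rho_n/2$. By (10), $R_n(T)\ge\kappa\rho_n/12$. ∎

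The order $1/n$ of the tolerance cannot be lowered in (b). To see this, take $\Lambda=\Theta$, inputs equal to $\pm1$ with mean $\mu$, and

$$h(\theta,\omega_1,\omega_2)=\theta\omega_1+I(\theta\in\mathbb Q)\,\omega_1\omega_2.$$

Admissibility forces $\mu^2\le2\eta$ and $|\tilde a(\theta)-\theta\mu|\le\eta$ on $\Theta$. Hence $|\tilde a'(\theta_0)|\in O(\sqrt\eta)$, and the estimator $T=0$ has risk $o(n^{-1/2})$ if $\eta=o(1/n)$. But at $\mu=0$ we have $\psi_\theta(y)=\theta y$, so $\rho_n\ge n^{-1/2}$.

The best formula in (13) depends on $F$. We now select one from the data, when $\Lambda$ has a finite number $p$ of points. Let $B=\lceil10^5p\ln n\rceil$ and $\ell=\lfloor n/(4B)\rfloor$; we have not optimized the numerical constant. Cut $2B$ disjoint batches of length $\ell$ from the trace. Compute their shuffled averages $\bar H^{(1)},\dots,\bar H^{(2B)}$ on $\Lambda$, independently and with $\ell$ shuffles each. Put

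$$Z_i=\sqrt{\ell/2}\,\big(\bar H^{(2i)}-\bar H^{(2i-1)}\big),\qquad\hat s(w)^2=\frac1B\sum_{i=1}^Bw(Z_i)^2.$$

Let $\hat J$ be the convex function obtained by replacing $\|w(\psi)\|$ with $\hat s(w)$ in (13), and let $\hat w$ be its minimizer of least Euclidean norm. The estimator $Y_n^*$ applies $\hat w$ to the shuffled average of the unused part of the trace. It requires no knowledge of $F$, $K$ or $\lambda$.

THEOREM 5. *In the bounded case of Assumption 1, let $|\Lambda|=p<\infty$, $n\ge\max(4B,4A^2)$ and $\eta\ge\sqrt B/n$. If $(F,a)$ is $(M,\eta)$-admissible, then*

$$\|Y_n^*-a'(\theta_0)\|_2\le C\rho_n\qquad\text{and}\qquad R_n(Y_n^*)\le C\rho_n.$$

PROOF. The unused part has length at least $n/2$ and is independent of $\hat w$. As in Theorem 4(a), the mean square error is therefore at most $CE[J(\hat w)^2]$. We bound this by the small-ball method of Koltchinskii and Mendelson (2015).

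Write $s(w)=\|w(\psi)\|$. By Theorem 1, $w(Z_1)=\zeta+\zeta'$, where $\|\zeta'\|_2\le C\|w\|_1/\sqrt\ell$, and $\zeta$ is $(2\ell)^{-1/2}$ times a sum of $2\ell$ independent centered terms, each with variance $s(w)^2$ and bounded by $C\|w\|_1$. Thus

$$E[\zeta^2]=s(w)^2,\qquad E[\zeta^4]\le3s(w)^4+Cs(w)^2\|w\|_1^2/\ell.$$

For a large enough $C_1=C_1(K,\lambda,q)$, the inequality $s(w)>C_1\|w\|_1/\sqrt\ell$ implies $E[\zeta^4]\le4s(w)^4$ and $\Pr(|\zeta'|>s(w)/4)\le1/64$. For such $w$, the Paley–Zygmund inequality gives $\Pr(|\zeta|\ge s(w)/2)\ge9/64$. Hence

$$\Pr\big(|w(Z_1)|\ge s(w)/4\big)\ge1/8. \tag{16}$$

We use the Vapnik–Chervonenkis inequality (Devroye, Györfi and Lugosi 1996, Theorem 12.5). If a class of sets cuts at most $m_B$ subsets from any $B$ points, then its empirical frequencies in $B$ i.i.d. trials are all within $\varepsilon$ of their probabilities, except with probability at most $8m_Be^{-B\varepsilon^2/32}$. The sets $\{z\in\mathbb R^p:|w(z)|\ge t\}$ are unions of two half-spaces, so $m_B\le(B+1)^{2(p+1)}\le n^{4p}$. With $\varepsilon=1/16$, the exceptional probability is at most $8n^{-8p}\le n^{-3}$. Outside that event, (16) gives

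$$s(w)\le16\,\hat s(w)+C_1\|w\|_1/\sqrt\ell\quad\text{for all }w.$$

Since $(n\ell)^{-1/2}\le3\eta$, we then have $J(\hat w)\le C\hat J(\hat w)\le C\hat J(w)$ for every $w$. For fixed $w$, we also have $\|\hat s(w)\|_2\le s(w)+C\|w\|_1/\sqrt\ell$, so $\|\hat J(w)\|_2\le CJ(w)$.

On the exceptional event, we use $s(w)\le C\|w\|_1$, $\hat s(w)\le C\sqrt n\,\|w\|_1$ and $\eta\ge1/n$. These give $J(\hat w)\le C\sqrt n\,\hat J(\hat w)\le Cn^{3/2}J(w)$. Altogether, $E[J(\hat w)^2]\le CJ(w)^2$ for every $w$, which proves the first bound. The second follows from (10) and (14). ∎

For example, take $\gamma=3$, $\eta=n^{-3/4}$, and a grid $\Lambda$ of mesh $n^{-1/4}$ through an interior point $\theta_0$. Theorem 5 applies for large $n$. Suppose that $\|\psi_{\theta_0+c}-\psi_{\theta_0-c}\|\in O(c^\nu)$, where $0\le\nu\le1$. A central difference with step of order $n^{-1/(6-2\nu)}$ shows that $\rho_n\in O(n^{-1/(3-\nu)})$. So $Y_n^*$ attains the familiar rates $n^{-1/3}$, $n^{-2/5}$ and $n^{-1/2}$ for $\nu=0$, $1/2$ and $1$, without knowing $\nu$. The exponent is set by the regularity of the influence function, which can be much better than that of the sample cost.

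## 6. Examples

For a finite horizon, (3) reduces to

$$\psi^l_\theta(y)=\sum_{i=1}^m\big(E[h(\theta,\omega_1,\dots,\omega_m)\mid\omega^l_i=y]-\alpha(\theta)\big). \tag{17}$$

### 6.1. Finite-horizon systems for which IPA applies

Assumption A1(2) of L'Ecuyer and Perron makes $h$ Lipschitz in $\theta$ near $\theta_0$, with a square-integrable constant. By (17), condition (b) of Theorem 2 holds there. If $h'$ exists almost surely at $\theta_0$, then $\dot\psi$ is obtained by replacing $h$ with $h'$, and $\alpha$ with $\alpha'$, in (17). Orthogonality and the Cauchy–Schwarz inequality give $\sigma^2\le m\,{\rm Var}(h')$. The right side is $n$ times the variance of IPA on the $n/m$ disjoint runs in the trace. Under the conditions of Theorem 3(a), shuffled FDC is thus asymptotically at least as accurate as IPA.

### 6.2. A race between two random variables

Let $h=I(\theta\omega^1<\omega^2)$, as in Section 5.2 of L'Ecuyer and Perron. IPA returns zero. If both inputs are exponential with mean 1, then

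$$\psi^1_\theta(y)=e^{-\theta y}-\alpha(\theta),\qquad\psi^2_\theta(y)=1-e^{-y/\theta}-\alpha(\theta).$$

Up to centering, the derivatives of these functions are the first two SPA estimators of that paper. At $\theta_0=1$, each has variance $2/27-1/16=5/432$. Theorem 3 gives $\sigma^2=5/216$. Not knowing the distributions therefore costs a factor of two in variance, relative to those estimators, and nothing in the rate.

### 6.3. Customers whose system time exceeds a threshold

Let $h$ be the fraction of the first $m$ customers of an initially empty M/M/1 queue whose system time exceeds $\tau>0$. The service times are $\theta\omega^1_j$. With known distributions, SPA has the canonical rate (L'Ecuyer and Perron, Section 5.3).

Every system time is nondecreasing in $\theta$, and the first one equals $\theta\omega_1^1$. So (17) gives

$$\psi^1_{\theta+c}(y)-\psi^1_\theta(y)+m[\alpha(\theta+c)-\alpha(\theta)]\ge m^{-1}I\big(\theta y\le\tau<(\theta+c)y\big).$$

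The right side has norm of order $\sqrt c$, while the term in brackets is in $O(c)$. Condition (b) fails. Hence, in a nonparametric model as in Theorem 2, *no* estimator has the canonical rate. Here, in contrast with the race, knowledge of the distributions is essential.

### 6.4. Steady-state losses

Consider the bounded case, with $g$ independent of $\theta$. Suppose that, for some stream $l$, the operator $Q^l_y$ is Lipschitz in $\theta$ in the operator norm on bounded functions, with a constant that is square-integrable in $y$. Then $\psi^l_\theta$ is Lipschitz. Indeed, averaging over $y$ shows that $P_\theta$ is Lipschitz. The operator $I-P_\theta$ has a uniformly bounded inverse on bounded functions modulo constants, so this inverse and $\pi_\theta$ are as smooth in $\theta$ as $P_\theta$ is. Finally, $\psi^l_\theta(y)=\pi(Q^l_y-P)(I-P)^{-1}g$.

As a first application, consider a buffer of capacity $\theta>0$, with inflows $\omega^1_j$ and potential outflows $\omega^2_j$. Its content, as a fraction of the capacity, satisfies

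$$X_j=\min\big(1,\max(0,\,X_{j-1}+(\omega_j^1-\omega_j^2)/\theta)\big).$$

Let $g(x)=I(x=1)$, so that IPA again returns zero. Assume that $\Pr(\omega^2-\omega^1\ge\max\Theta)>0$, which gives uniform ergodicity. Assume also that each input has finite variance and a density $f$ of bounded variation, with $\int(1+y^2)\,|df(y)|<\infty$.

Given $\omega^1=y$, the increment has density $z\mapsto\theta f^2(y-\theta z)$, where $f^2$ is the density of $\omega^2$. This density is Lipschitz in $\theta$ in $L^1$, with a constant in $O(1+|y|)$. The same holds with the streams interchanged, so condition (b) holds. The second derivative of the density of $\omega^1-\omega^2$ is a finite measure with a finite absolute second moment. Hence $P_\theta$, and with it $\alpha$, has a Lipschitz derivative. By (11), one trace gives the derivative of the probability of a full buffer at rate $O(n^{-1/2})$.

As a second application, consider a network whose streams are durations or routing variables, where $\theta>0$ enters only by multiplying the durations of stream 1. Suppose that rescaling all durations and clocks by a common factor leaves the sequence of events and costs unchanged. Assume the bounded case, and assume that for each duration stream the law of $s\omega^l$ is twice continuously differentiable in $s>0$ in total variation.

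Then $\alpha'$ is Lipschitz, and the criterion above applies to every stream $l\ne1$. For $l=1$, measure time in units of $\theta$. This only relabels the states and leaves $\psi_\theta$ unchanged. Now $\theta$ acts on the other streams alone, so the criterion applies again, and (11) holds. Subject to uniform ergodicity, this covers loss probabilities with several customer classes, priorities and routing that depends on the queue lengths.

## 7. Conclusion

L'Ecuyer and Perron compared FDC with IPA on the domain where IPA works. We have compared it with all estimators based on one recorded trace, with no continuity assumption on the sample paths. After shuffling, and under the stated ergodicity and smoothness conditions, FDC has the canonical rate whenever that rate is possible, and then the optimal variance at almost every parameter value. In the bounded case, with a tolerance of at least $1/n$, a suitable formula is locally minimax up to a constant at every rate.

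The price is computation. Each parameter value takes $n^2$ simulation steps, or slightly more than $n^{3/2}$ in Theorem 3, whereas IPA makes a single pass. The streams must also be i.i.d. and mutually independent. We do not know under what general conditions the same accuracy can be reached with nearly linear work, or how far the results extend to dependent inputs.
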